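\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}

\title[Cyclical Emission Caps and Green Technology Adoption]{Cyclical Emission Caps for a Patient Regulator in an Equilibrium Model of Green Technology Adoption}
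\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies the dynamic problem of the regulator in the free-entry model of green technology adoption of Dammann and Ferrari. The regulator commits to a bounded path of emission caps, has no other instrument, and maximizes long-run average surplus net of quadratic damages from the pollution stock. Firms discount at rate $r$, carbon prices lie in a compact interval, and entrants start below the stationary adoption threshold. Under an elasticity condition, which holds whenever emissions factor into a function of technology and a function of the price, the stationary equilibrium is optimal if and only if $r=0$. For $r>0$, a cyclical cap with the same average emissions yields strictly more welfare, entry and adoption. Under an additional non-resonance condition, we solve the regulator's problem asymptotically as $r\to0$. The maximal gain is asymptotic to an explicit quantity of order $r^4$, and every asymptotically optimal policy displays, most of the time, equally spaced entry waves and a sawtooth carbon price. In a case study with Brownian shocks we show that, for fixed $r>0$, the gain can be arbitrarily large.
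\end{abstract}

\maketitle

\section{Introduction}

We ask whether a regulator who faces an unchanging competitive industry should keep the emission cap constant. For a regulator who cares about the long run and can use only the cap, we show that under a natural elasticity condition the answer is no.

A cap-and-trade system determines a carbon price, and this price governs both the entry of new firms and the date at which incumbents switch to a clean technology. \citet{DF} combine these margins in a model in the tradition of \citet{Hop}. They construct the stationary equilibrium associated with a given cap, and then study numerically a regulator who selects the cap with the highest steady-state welfare. Such a regulator does not discount the future, whereas firms do. A gap between social and market discount rates is familiar from the debate between \citet{Stern} and \citet{Nord}, and \citet{Bar} studies its consequences for optimal taxes. Comparing steady states leaves open whether the best long-run policy is a steady state at all.

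In our model the regulator announces an arbitrary bounded path of caps with a prescribed average. Firms enter, produce and adopt optimally, and the carbon price clears the permit market at every date. Welfare is long-run average surplus less quadratic damages from the pollution stock. We assume that prices lie in a compact interval and that entrants start below the stationary adoption threshold. We obtain two main results.

First, an explicit number $\Delta$, computed from the stationary equilibrium alone, detects profitable cycles (Theorem \ref{T:cycle}). If $\Delta>0$, a cyclical cap strictly improves on every policy with a convergent carbon price. We prove that $\Delta>0$ for every market rate $r>0$ under an elasticity condition. It suffices that a firm's lifetime emissions respond more strongly to the price, in relative terms, than its emissions at entry. This is always so when emissions are the product of a function of technology and a function of the price. Under the elasticity condition, the cycle also increases entry and adoption at unchanged average emissions. For $r=0$ the stationary equilibrium is optimal.

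Second, under a further non-resonance condition, we solve the regulator's problem to leading order as $r\to0$ (Theorem \ref{T:opt}). We find the maximal welfare gain, with its constant, and show that every policy attaining it asymptotically has the same shape most of the time. Entry takes place in waves with an explicit spacing, and between two waves the price rises linearly at an explicit rate. Periodicity is a conclusion here, since the competing policies need not be periodic, continuous or close to the steady state. The gain is of order $r^4$, and hence small in this regime. For fixed $r>0$, however, it can be arbitrarily large (Proposition \ref{P:large}).

The mechanism is as follows. The regulator values an entrant more than the market does, and would like a higher carbon price, which makes room for more entrants and speeds up adoption. Among constant prices, free entry allows only one. Under a cyclical cap, firms enter when the price is lowest and meet the higher prices later, when these are discounted. The average price can then exceed its stationary level. The cost is a fluctuation of the pollution stock, which is very small for short cycles.

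Let us describe the method. We first expand the outcome of a firm's stopping problem around a constant price (Theorem \ref{T:lin}). The remainder is quadratic in an integral norm of the price deviation, which matters because we must also exclude policies with short and large price spikes. For the upper bound on welfare, we cut the time axis at the dates of entry. We show that the intervals without entry decouple to leading order, and that each has the same optimal length.

The closest earlier work on cyclical policy that we know of is \citet{HKSZ}. They show that optimal capital taxes oscillate when depreciation accelerates with age and vintages cannot be taxed separately. The idea that a time-varying uniform instrument can stand in for a vintage-specific one is theirs. Optimal cycles also appear in \citet{BR} for vintage capital, in \citet{Hag} for Ramsey taxes, and in \citet{KLM} for contracts with unequal discounting. Our cycles come from the inequality in the free-entry condition and rely on shutting entry down. Testing a steady state by oscillations is classical in control theory \citep{BFG}, and the selection of a period by two competing terms is in the spirit of \citet{Mul}. Directional differentiability of obstacle problems is due to \citet{Mig} and, for evolution problems, \citet{Chr}, while \citet{ALS} linearize time-dependent thresholds in a mean field game. Other equilibrium models of entry or of carbon markets include \citet{ADT}, \citet{AB} and \citet{ACF}. To our knowledge, the optimal time path of a cap under free entry and irreversible adoption has not been characterized before.

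Section \ref{S:model} sets up the model, and Section \ref{S:firm} treats the single firm. Section \ref{S:opt} states the main results, and Section \ref{S:case} contains the case study. Assumptions and proofs are collected in the appendices.

\section{The Model}\label{S:model}

We use the model of \citet{DF} with a time-dependent cap. As in their base case, adoption has a constant cost and leaves the dynamics of technology unchanged. Assumptions \ref{A:prim} and \ref{A:stat} are in force throughout. We write $\xi(\phi)=\int\phi\,d\xi$ for integrals against a measure.

\subsection*{Firms}
The technology of a firm follows
\[
dZ_t=\mu(Z_t)\,dt+\sigma(Z_t)\,dW_t,
\]
with generator $\LL$, and is absorbed at the time $\gamma$ at which it hits zero. An absorbed firm neither earns nor emits. Firms also die at rate $\eta>0$ and discount at rate $r\ge0$, and we set $\beta=r+\eta$. The carbon price takes values in $\mathcal P=[\underline p,\overline p]$. At price $p$, a polluting firm earns $\pi_1(z,p)$ and, by Hotelling's lemma, emits $e(z,p)=-\partial_p\pi_1(z,p)$.

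\subsection*{Green Technology Adoption}
By paying $I>0$, a firm becomes carbon neutral and earns $\pi_2(z)$ from then on. Put
\[
\Phi_r(z)=\E_z\int_0^\infty e^{-\beta t}\pi_2(Z_t)\,dt,\qquad G=\pi_2-\pi_1,\qquad H=\beta I-G.
\]
Given a measurable price path $(p_t)$, the value of a polluting firm at date $s$ is $\Phi_r(z)-I+u(s,z)$, where
\begin{equation}\label{E:u}
u(s,z)=\sup_\tau\E_z\int_0^\tau e^{-\beta t}H(Z_t,p_{s+t})\,dt .
\end{equation}
Firms use the earliest optimal time $\tau_s=\inf\{t\ge0:u(s+t,Z_t)=0\}$. Since $u(s,0)=I$, we have $\tau_s=\infty$ if absorption comes first. For a constant price $p$, this is the hitting time of a threshold $b(p)$, which decreases in $p$.

\subsection*{New Entrants}
An entrant pays $c_e$ and then draws $Z_0$ from a law $\xi$. The symbols $\E$ and $\PP$ without subscript refer to this initial law. The value of entering at date $s$ is $V_s=\xi(\Phi_r-I+u(s,\cdot))$. The lifetime emissions, adoption probability and undiscounted surplus of an entrant are
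\begin{gather*}
L_s=\E\int_0^{\tau_s}e^{-\eta t}e(Z_t,p_{s+t})\,dt,\qquad A_s=\E\big[e^{-\eta\tau_s}\big],\\
U_s=\E\Big[\int_0^{\tau_s}e^{-\eta t}(\pi_1+p\,e)(Z_t,p_{s+t})\,dt+e^{-\eta\tau_s}\big(\Phi_0(Z_{\tau_s})-I\big)\Big]-c_e .
\end{gather*}
Carbon payments are transfers and are therefore added back to profits. For a constant price we write $V(p)$, $L(p)$, $A(p)$ and $U(p)$.

\subsection*{The Notion of Equilibria}
Fix an emission target $\overline E>0$. In the stationary equilibrium of \citet[Proposition 4.2]{DF}, the price $p^*$ solves $V(p^*)=c_e$, and firms adopt at the hitting time $\tau^*$ of $b=b(p^*)$. A star, or an omitted price argument, indicates evaluation at $p^*$. The entry rate is $N^*=\overline E/L^*$, and the distribution of polluting firms is $N^*\nu$, where
\[
\nu(\phi)=\E\int_0^{\tau^*\wedge\gamma}e^{-\eta t}\phi(Z_t)\,dt .
\]
The economy starts from $m_0=N^*\nu$. If entry is described by a locally finite measure $N$ on $[0,\infty)$, the distribution $m_t$ of polluting firms is given by
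\[
m_t(\phi)=\int\E_z\big[e^{-\eta t}\phi(Z_t);\,t<\tau_0\wedge\gamma\big]m_0(dz)+\int_{[0,t]}\E\big[e^{-\eta(t-s)}\phi(Z_{t-s});\,t-s<\tau_s\wedge\gamma\big]N(ds).
\]

\begin{definition}
An equilibrium for the cap path $(E_t)$ is a pair $(p,N)$ such that (i) $V_s\le c_e$ for all $s\ge0$, with equality on $\supp N$, and (ii) $m_t(e(\cdot,p_t))=E_t$ for almost every $t$. A \emph{policy} is a cap path together with an equilibrium, such that $E_t\le\widehat E$ for all $t$ and $T^{-1}\int_0^TE_t\,dt\to\overline E$.
\end{definition}

Here $\widehat E$ is a fixed constant, and our results hold for every sufficiently large choice of it.

\subsection*{The Regulator}
The pollution stock follows $\dot S_t=\delta(E_t-S_t)$, with $S_0=\overline E$ and $\delta>0$. It is normalized so that it equals the cap in a steady state. For $\Gamma>0$, the welfare of a policy is
\begin{equation}\label{E:W}
\WW=\liminf_{T\to\infty}\frac1T\Big(\int_{[0,T]}U_s\,N(ds)-\Gamma\int_0^TS_t^2\,dt\Big).
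\end{equation}
The stationary equilibrium yields $\WW^*=N^*U^*-\Gamma\overline E^2$. The entry and adoption flows of a policy are the long-run averages of $N(ds)$ and $A_sN(ds)$.

\begin{remark}
In a steady state, the damage in \eqref{E:W} is the quadratic one of \citet[Section 5.2]{DF}. Their benefit term is the output of polluting firms net of capital costs, whereas we use total surplus, including that of green firms. Profits may depend on the target $\overline E$, but not on current emissions. We compare policies with the same target. The target is arbitrary, and may in particular be the best stationary one.
\end{remark}

\section{The single-firm investment problem}\label{S:firm}

For a price path $p$, set
\[
q_t=p_t-p^*,\qquad \eps_s=\Big(\int_0^\infty e^{-\eta t}|q_{s+t}|^{5/2}dt\Big)^{2/5}.
\]
The stationary emission profile of a cohort and its discounted version are
\[
k(t)=\E\big[e^{-\eta t}e(Z_t);\,t<\tau^*\big],\qquad k^d(t)=e^{-rt}k(t).
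\]
We let $e_0=k(0)=\xi(e)$ and $L^d=\int_0^\infty k^d\le\int_0^\infty k=L^*$. Up to additive constants, $L_s$, $A_s$ and $U_s$ are all of the form
\[
\Psi^w_s=\E\int_0^{\tau_s}e^{-\eta t}w(Z_t,p_{s+t})\,dt .
\]
We write $\Psi^w_*$ for the value at the constant price $p^*$. The next theorem is proved in Appendix \ref{App:lin}.

\begin{theorem}\label{T:lin}
Let $w$ be continuous, with $w_p$ smooth. There are a constant $C$ and a function $\kappa^w\in C^2([0,\infty))$ such that, for every measurable $\mathcal P$-valued price path and every $s$,
\begin{align}
\Big|V_s-c_e+\int_0^\infty k^d(t)\,q_{s+t}\,dt\Big|&\le C\eps_s^2,\label{E:linV}\\
\Big|\Psi_s^w-\Psi^w_*-\int_0^\infty\kappa^w(t)\,q_{s+t}\,dt\Big|&\le C\eps_s^2.\label{E:linw}
\end{align}
Moreover, $\kappa^w(0)=\xi(w_p)$, and $k$, $\kappa^w$ and their first two derivatives are bounded by $Ce^{-\eta t}$. The constant depends on $w$ only through local bounds on $w$, on $w_p$ and on finitely many derivatives of $w_p$.
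\end{theorem}

Taking $q$ constant shows that $\int_0^\infty\kappa^w$ is the derivative of $\Psi^w$ with respect to a permanent price change.

\section{A Continuum of Firms and the Optimal Cap}\label{S:opt}

We first record that announcing a cap is enough to determine the market price.

\begin{proposition}\label{P:uniq}
Let $r>0$. All equilibria for a bounded cap path have the same price at almost every date. If $\supp\xi\subset(0,b(\operatorname{ess\,sup}p))$, they also have the same entry measure.
\end{proposition}

In particular, for $r>0$ the constant cap $\overline E$ leads to the stationary equilibrium.

\subsection*{Suboptimality of the Stationary Equilibrium}
Let $\lambda=U^*/L^*$ be the surplus per unit of emissions. We will see that $\lambda>p^*$ when $r>0$. Define
\begin{equation}\label{E:Delta}
\Delta=\frac{U'(p^*)-\lambda L'(p^*)}{L^d}-(\lambda-p^*)\frac{\xi(|e_p|)}{\xi(e)} .
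\end{equation}
The first term is the social gain from a permanent price increase that costs an entrant one unit of value. The second is the social cost of returning this unit through a low price just after entry. Our \emph{elasticity condition} is
\begin{equation}\label{E:C}
\frac{|L'(p^*)|}{L^d}>\frac{\xi(|e_p|)}{\xi(e)} .
\end{equation}
Since $L^d\le L^*$, it holds whenever lifetime emissions are more price elastic than emissions at entry.

\begin{theorem}\label{T:cycle}
(i) If $r=0$, every policy satisfies $\WW\le\WW^*$. For any $r\ge0$, so does every policy whose carbon price converges as $t\to\infty$.

(ii) Let $r>0$ and $\Delta>0$. For every sufficiently small $h>0$ there is a policy with $\WW>\WW^*$, whose price is an $h$-periodic sawtooth and in which firms enter at a single date per period. Its cap is asymptotically $h$-periodic and has a unique equilibrium.

(iii) Let $r>0$ and let \eqref{E:C} hold. Then $\Delta>0$, and for small $h$ the policies in (ii) have strictly larger entry and adoption flows than the stationary equilibrium.

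(iv) Condition \eqref{E:C} holds for every $r\ge0$ if $e(z,p)$ is the product of a function of $z$ and a function of $p$.
\end{theorem}

Thus, under \eqref{E:C}, the stationary equilibrium is optimal if and only if $r=0$, whatever the values of $\Gamma$ and $\delta$. Proposition \ref{P:uniq} and Theorem \ref{T:cycle} are proved in Appendix \ref{App:cycle}.

\subsection*{The Optimal Cycle}
We now let $r\to0$ with all other primitives fixed. Write
\[
B=N^*e_0,\qquad \Lambda=N^*\nu(|e_p|)
\]
for the rate at which entrants add to emissions and for the slope of short-run permit demand. Like $\Delta$, they are evaluated at the stationary equilibrium for the given $r$.

Before stating the result, we explain its constants. Suppose that entry stops for a short time $h$, during which the price rises with slope $\alpha$. Per unit of time, the higher average price is worth $B\Delta\alpha h^2/12$, and the fluctuation of the price causes a deadweight loss $\Lambda\alpha^2h^2/24$. Emissions fall at rate $B$, so the stock follows a parabola, at the cost $\Gamma\delta^2B^2h^4/720$. For $\Delta>0$, the balance of these terms has maximizer $(\alpha_r,h_r)$ and maximum $\GG_r$, where
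\begin{equation}\label{E:const}
\alpha_r=\frac{B\Delta}{\Lambda},\qquad h_r=\frac{\Delta}{\delta}\sqrt{\frac{15}{\Gamma\Lambda}},\qquad \GG_r=\frac{5B^2\max(\Delta,0)^4}{16\,\Gamma\delta^2\Lambda^2}.
\end{equation}
We call a connected component of $[0,\infty)\setminus\supp N$ a \emph{gap}. The following theorem is proved in Appendix \ref{App:opt}.

\begin{theorem}\label{T:opt}
Suppose that Assumption \ref{A:stat} holds at $r=0$, together with the non-resonance condition
\begin{equation}\label{E:NR}
\int_0^\infty e^{-i\omega t}k(t)\,dt\ne0\qquad\text{for all }\omega\in\mathbb R .
\end{equation}

(i) As $r\downarrow0$, we have $\Delta=O(r)$, and the supremum over all policies satisfies
\[
\sup\WW=\WW^*+\GG_r+o(r^4).
\]

(ii) Suppose also that \eqref{E:C} holds at $r=0$. Then $\Delta\ge cr$ for some $c>0$ and all small $r$. Take any family of policies with $\WW\ge\sup\WW-o(r^4)$, and any $\vartheta_0>0$. Consider the dates $t$ that lie in a gap whose length $\ell$ and midpoint $\bar t$ satisfy
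\[
|\ell/h_r-1|\le\vartheta_0,\qquad \big|p_t-p^*-\alpha_r(t-\bar t)\big|\le\vartheta_0\,\alpha_rh_r .
\]
The lower density of this set of dates tends to one as $r\downarrow0$.
\end{theorem}

Condition \eqref{E:NR} says that no oscillation of entry leaves aggregate emissions unchanged. Integration by parts shows that it holds if $k$ is nonincreasing, and hence if $(\LL-\eta)e\le0$ on $(0,b)$. For example, both \eqref{E:C} and \eqref{E:NR} hold if emissions are proportional to $z$ and $\mu(z)\le\eta z$.

\section{A Case Study with Brownian Technology Shocks}\label{S:case}

Let $\mu$ and $\sigma$ be constant and let $\xi$ be uniform. With demand parameter $1/2$ and equal tax rates, the AK specification of \citet[Section 5]{DF} reads
\begin{equation}\label{E:AK}
\pi_1(z,p)=\frac{c_1z}{a+pz},\qquad \pi_2(z)=\frac{c_1z}{a},
\end{equation}
for constants $a,c_1>0$. Here the price and the surplus are measured net of corporate taxes. Assumption \ref{A:prim} holds if $\underline p>0$. Emissions are not of product form, so \eqref{E:C} has to be checked.

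\begin{proposition}\label{P:base}
Let $\mu=0.02$, $\sigma=0.15$, $\eta=0.04$, and let $\xi$ be uniform on $[5,30]$. If $r\ge0.04$ and $b\ge32$, then \eqref{E:C} holds for the profits \eqref{E:AK}.
\end{proposition}

These are the base case values of Dammann and Ferrari, who report $b=32.78$. Our last result uses an extreme family of parameters to show that the loss from a constant cap has no general bound.

\begin{proposition}\label{P:large}
Fix $r,\eta,\delta,\Gamma,\overline E>0$. There is a family of economies of the form \eqref{E:AK} along which $\WW^*$ stays bounded and the stationary adoption flow tends to zero, while policies with periodic prices have $\WW\to\infty$ and an adoption flow bounded away from zero.
\end{proposition}

In this family, the only constant price compatible with entry is too low to trigger adoption. The cyclical cap attracts firms during a lenient phase and makes them invest during a strict one. Both propositions are proved in Appendix \ref{App:case}.

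\section{Conclusion}

Free entry fixes the stationary carbon price, but it does not fix the average of a cyclical one. Under the elasticity condition, a regulator with a long-run objective and no instrument but the cap gains from this whenever firms discount. Comparing steady states then misses better policies. For small $r$ and under non-resonance, we have identified the maximal gain and the shape of the policies that attain it. We do not prove that an exact maximizer exists, nor do we describe the optimum for large $r$. Commitment and the absence of permit banking are part of our model, and we leave their relaxation open.

\appendix

\section{Technical Assumptions}\label{App:ass}

\begin{assumption}\label{A:prim}
(i) The functions $\mu$ and $\sigma$ are smooth and Lipschitz on $[0,\infty)$, and $\sigma>0$.

(ii) The profits $\pi_1$ and $\pi_2$ are smooth on $[0,\infty)\times\mathcal P$ and vanish at $z=0$. For $z>0$ we have $\pi_1>0$, $e>0$ and $e_p<0$.

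(iii) For every $p\in\mathcal P$, the function $G(\cdot,p)$ is strictly increasing and unbounded. Moreover, $\E_z\int_0^\infty(1+t)e^{-\eta t}\pi_2(Z_t)\,dt<\infty$ for all $z$.
\end{assumption}

For a constant price, the stopping problem is solved as in \citet[Theorem 3.2]{DF}. Let $\psi_\beta$ solve $(\LL-\beta)\psi_\beta=0$, with $\psi_\beta(0)=0$ and unit derivative at zero in natural scale, and let $\mathfrak m$ be the speed measure. Then $b(p)$ is the unique root of
\[
I+\int_0^{b}\psi_\beta\,H(\cdot,p)\,d\mathfrak m=0,
\]
and $H(b(p),p)<0$. The value \eqref{E:u} is positive below $b(p)$ and pastes smoothly to zero there. By the implicit function theorem, $b(p)$ is smooth in $(p,r)$ and strictly decreasing in $p$.

\begin{assumption}\label{A:stat}
There is $p^*\in(\underline p,\overline p)$ with $V(p^*)=c_e$. The support of $\xi$ is a compact subset of $(0,b(p^*))$, and $\xi\big((0,b(\overline p))\big)>0$.
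\end{assumption}

The last condition makes $V$ strictly decreasing, so $p^*$ is unique. If Assumption \ref{A:stat} holds at $r=0$, it holds for small $r$, and $(p^*,b)$ is continuous in $r$. In that case the positive constants $c,C$ below, which change from line to line, are uniform for small $r$. They never depend on the price path or the policy.

\section{Proof of Theorem \ref{T:lin}}\label{App:lin}

By comparison with constant prices, no firm adopts below $b(\overline p)$, and every firm adopts upon reaching $b(\underline p)$. We therefore work on $[0,\overline b]$, for a fixed $\overline b>b(\underline p)$. After a smooth change of variable, $\sigma\equiv1$. We write $u^*$ and $H^*$ for $u$ and $H$ at the constant price $p^*$.

We use the following standard facts \citep[see][Chapter 3]{BL}. The function $u$ lies in $W^{1,2}_m$, locally in time, for every $m<\infty$, with bounds independent of the price path. Hence $u_z$ is bounded and continuous, and it vanishes on $\{u=0\}$. In $\{u>0\}$ we have $(\partial_t+\LL-\beta)u=-H$. By interior regularity \citep{LSU}, this equation may be differentiated in $z$, and It\^o's formula applies to $u_z$ there \citep{Kry}. Note also that
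\begin{equation}\label{E:eps}
\eps_{s+t}\le e^{2\eta t/5}\eps_s\quad(t\ge0),\qquad \int_0^\infty e^{-\eta t}q_{s+t}^2\,dt\le C\eps_s^2 .
\end{equation}

\smallskip
\textit{Step 1. A tail estimate.} Let $\tau$ be any stopping time not exceeding the hitting time of $\overline b$, and let $X=|z-b|+\E_z[e^{-\eta\tau}|Z_\tau-b|]$. We claim that
\begin{equation}\label{E:tail}
\PP_z(\tau>t)\le C(1+t^{-1/2})X,\qquad \E_z\int_0^\tau e^{-\eta t}\big(|q_{s+t}|+\eps_{s+t}\big)dt\le CX\eps_s .
\end{equation}
Let $\psi$ solve $(\LL-\eta)\psi=0$ with $\psi(0)=0$ and $\psi(b)=1$. Optional stopping gives $\E_z[e^{-\eta\tau}\psi(Z_\tau)]=\psi(z)$. As $\psi$ is Lipschitz, $1-\E_ze^{-\eta\tau}\le CX$. Therefore $\PP_z(\tau>1)$, $\E_z[\tau\wedge1]$ and $\PP_z(\gamma\le\tau)$ are at most $CX$.

For $T=\tau\wedge\gamma\wedge1$ it follows that $\E_z|Z_T-z|\le CX$, and so $\E_z|W_T|\le CX$. We now use the weak-type argument of \citet{Bur}. If $T'$ is the exit time of $W$ from $(-\sqrt t,\sqrt t)$, then
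\[
\PP_z(T>t)\le\PP_z(T'\le T)+t^{-1}\E_z\big[W_{T\wedge T'}^2\big]\le2t^{-1/2}\,\E_z|W_T| .
\]
This proves the first claim. The second follows from \eqref{E:eps} and H\"older's inequality, since $t^{-1/2}$ is locally in $L^{5/3}$.

\smallskip
\textit{Step 2. Adoption takes place near $b$.} Let $\hat u$ solve $(\LL-\eta)\hat u=-H^*+ru^*$ on $[0,\overline b]$, with $\hat u(b)=\hat u'(b)=0$. Then $\hat u=u^*$ on $[0,b]$, and $\hat u''$ is Lipschitz. Since $H^*\le-c$ on $[b,\overline b]$, we have $\hat u''(b)>0$ and $c(z-b)^2\le\hat u(z)\le C(z-b)^2$. Put
\[
f(t,z)=\pi_1(z,p_t)-\pi_1(z,p^*),\qquad \tilde f=f-r(u-u^*).
\]
By \eqref{E:u}, $|u(t,\cdot)-u^*|\le C\eps_t$, so $|\tilde f(t,\cdot)|\le C(|q_t|+\eps_t)$.

The process $e^{-\eta t}u(s+t,Z_t)+\int_0^te^{-\eta x}(H-ru)\,dx$ is a supermartingale, and a martingale up to $\tau_s$. Combining this with Dynkin's formula for $\hat u$, we obtain for $\tau$ as in Step 1
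\begin{equation}\label{E:rep}
u(s,z)\ge\hat u(z)-\E_z\big[e^{-\eta\tau}\hat u(Z_\tau)\big]+\E_z\int_0^\tau e^{-\eta t}\tilde f(s+t,Z_t)\,dt,
\end{equation}
with equality for $\tau=\tau_s$. From now on $\tau=\tau_s$. The equality, \eqref{E:tail}, and the inequalities of Cauchy--Schwarz and Young yield
\begin{equation}\label{E:quad}
u(s,z)+\E_z\big[e^{-\eta\tau}(Z_\tau-b)^2\big]\le C\big((z-b)^2+\eps_s^2\big).
\end{equation}

Let $P_t$ be the semigroup of $Z$ killed at $0$ and $b$. It satisfies $\|\partial_zP_t\phi\|_\infty\le C(1+t^{-1/2})\|\phi\|_\infty$. For $z\le b$, define
\[
F(s,z)=\int_0^\infty e^{-\beta t}P_tf(s+t,\cdot)(z)\,dt,\qquad R=u-u^*-F .
\]
Then $|F_z|\le C\eps_s$ and $|F|\le C\eps_s(b-z)$. As $u^*+F$ is the payoff of $\tau^*$, we have $R\ge0$. Hence there is a constant $K$ such that
\begin{equation}\label{E:low}
u(s,z)>0\qquad\text{whenever }b-z>K\eps_s .
\end{equation}

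Start $Z$ in $[0,b]$, and let $\theta=\tau\wedge\tau^*$ and $\theta'=\tau\vee\tau^*$. On $\{\theta<\infty\}$, \eqref{E:low} gives $|Z_\theta-b|\le K\eps_{s+\theta}$. We apply \eqref{E:quad} and \eqref{E:tail} at time $\theta$, and use $e^{-\eta t}\eps_{s+t}^2\le\eps_s^2$. This gives
\begin{gather}
\PP_z(\theta'-\theta>t\mid\mathcal F_\theta)\le C(1+t^{-1/2})\,\eps_{s+\theta}\quad\text{on }\{\theta<\infty\},\label{E:between}\\
\E_z\big[e^{-\eta\tau}(Z_\tau-b)^2\big]+\E_z\int_\theta^{\theta'}e^{-\eta t}\big(|q_{s+t}|+\eps_{s+t}\big)dt\le C\eps_s^2 .\label{E:second}
\end{gather}
Also $R(s,z)=\E_z[e^{-\beta\theta}R(s+\theta,Z_\theta)]$, and $R\le u+|F|\le C\eps_{s+\theta}^2$ at time $\theta$. Thus $0\le R(s,z)\le C\eps_s^2$. Since $V_s-c_e=\xi\big((F+R)(s,\cdot)\big)$ and $f=-e\,q+O(q^2)$, this proves \eqref{E:linV}.

\smallskip
\textit{Step 3. Gradient bounds.} Apply It\^o's formula to $e^{-\eta t}u_z(s+t,Z_t)$ up to $\tau\wedge\gamma$. The drift is bounded by $Ce^{-\eta t}$, the value at $\tau$ is zero, and $\tau=\infty$ if $\gamma<\tau$. With \eqref{E:tail} and \eqref{E:quad}, we get
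\begin{equation}\label{E:uz}
|u_z(s,z)|\le C\,\E_z\int_0^\tau e^{-\eta t}dt\le C\big(|z-b|+\eps_s\big).
\end{equation}
Let $x=b-z>0$, and let $K'$ be a large constant. If $x\le K'\eps_s$, then \eqref{E:uz} gives $|R_z|\le C\eps_s$. Otherwise, by \eqref{E:eps} and \eqref{E:low}, we have $u>0$ on the cylinder
\[
[s,s+x^2]\times\big([z-x/2,\,z+x/2]\cap[0,b]\big).
\]
There $R$ solves $(\partial_t+\LL-\beta)R=0$, is bounded by $C\eps_s^2$, and vanishes at the boundary point $0$. Interior and boundary gradient estimates give $|R_z(s,z)|\le C\eps_s^2/x$. In both cases,
\begin{equation}\label{E:Rz}
|R_z(s,z)|\le C\min\big(\eps_s,\ \eps_s^2/(b-z)\big).
\end{equation}

\smallskip
\textit{Step 4. Use of smooth fit.} Now let $Z_0\sim\xi$, and write $[\phi]_T=\E[e^{-\eta T}\phi(s+T,Z_T);\,T<\infty]$. Let $d=u-\hat u$, so that $d=F+R$ on $[0,b]$. With $\mathcal A=\partial_t+\LL-\eta$, we have
\[
\mathcal Ad_z=-\tilde f_z-\mu'd_z,\qquad \mathcal AF_z=-f_z-(\mu'-r)F_z,\qquad \mathcal AR_z=-(\mu'-r)R_z
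\]
before $\tau\wedge\gamma$, $\tau^*\wedge\gamma$ and $\theta\wedge\gamma$, respectively. The Green function of $(0,b)$ vanishes linearly at $b$, so $\E\int_0^{\tau^*\wedge\gamma}(b-Z_t)^{-1}dt\le C$. It\^o's formula and \eqref{E:Rz} therefore give $[R_z]_\theta=O(\eps_s^2)$. Here we use that $\supp\xi$ and $0$ are at positive distance from $b$.

Next we claim that
\[
[d_z]_\tau-[d_z]_\theta=O(\eps_s^2),\qquad [F_z]_{\tau^*}-[F_z]_\theta=O(\eps_s^2).
\]
By Step 3, $\mathcal Ad_z$ and $\mathcal AF_z$ are bounded by $C(|q|+\eps+\one_{\{z>b\}})$. The first two terms are handled by \eqref{E:second}. For the third, note that $(\LL-\eta)(\hat u-u^*)\ge c\one_{\{z>b\}}$, whence
\[
\E\int_0^\tau e^{-\eta t}\one_{\{Z_t>b\}}\,dt\le C\,[\hat u-u^*]_\tau\le C\eps_s^2 .
\]
Boundary terms at $\gamma$ arise only on $\{\theta<\infty=\theta'\}$, where they are at most $Ce^{-\eta\theta}\eps_{s+\theta}$. By \eqref{E:between}, their expectation is $O(\eps_s^2)$. The claim follows.

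We conclude that $[d_z]_\tau=[F_z]_{\tau^*}+O(\eps_s^2)$. At time $\tau$, smooth fit gives
\[
d_z=-\hat u'(Z_\tau)=-\hat u''(b)(Z_\tau-b)+O\big((Z_\tau-b)^2\big).
\]
Define
\[
\varrho(t)\,dt=e^{-\eta t}\,\PP(\tau^*\in dt),\qquad \varkappa(t)=-e^{-\beta t}\,\partial_zP_te(b)/\hat u''(b),\qquad \chi=\varrho*\varkappa .
\]
Hopf's lemma gives $\varkappa>0$. Since $\supp\xi$ is compact in $(0,b)$, the density of $\tau^*$ is smooth, and it and its derivatives vanish at zero and decay exponentially. Hence $\chi(0)=0$, and $\chi$, $\chi'$ and $\chi''$ are $O(e^{-\eta t})$. The convolution of $\varrho$ with $e^{-\beta t}(1+t^{-1/2})$ is also $O(e^{-\eta t})$. Inserting $f=-e\,q+O(q^2)$ in $[F_z]_{\tau^*}$, and using \eqref{E:eps} and \eqref{E:second}, we obtain
\begin{equation}\label{E:shift}
\E\big[e^{-\eta\tau}(Z_\tau-b)\big]=-\int_0^\infty\chi(t)\,q_{s+t}\,dt+O(\eps_s^2).
\end{equation}

\smallskip
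\textit{Step 5. Conclusion.} Let $\phi^w$ solve $(\LL-\eta)\phi^w=-w(\cdot,p^*)$ on $[0,\overline b]$, with $\phi^w(0)=w(0,p^*)/\eta$ and $\phi^w(b)=0$. By Dynkin's formula,
\[
\Psi_s^w=\Psi^w_*-[\phi^w]_\tau+\E\int_0^\tau e^{-\eta t}\big(w(Z_t,p_{s+t})-w(Z_t,p^*)\big)dt .
\]
By \eqref{E:second}, replacing $\tau$ by $\tau^*$ in the last term costs $O(\eps_s^2)$. We expand $w$ at $p^*$ and $\phi^w$ at $b$, and use \eqref{E:shift}. This gives \eqref{E:linw} with
\begin{equation}\label{E:kappa}
\kappa^w(t)=\E\big[e^{-\eta t}w_p(Z_t,p^*);\,t<\tau^*\big]+(\phi^w)'(b)\,\chi(t).
\end{equation}
The bounds on the derivatives of the first term, and on those of $k$, are interior Schauder estimates with smooth initial data. \qed

\section{Proofs of Proposition \ref{P:uniq} and Theorem \ref{T:cycle}}\label{App:cycle}

Choose $0<z_0<z_1<b(\overline p)$ with $\xi((z_0,z_1))>0$. An entrant stays in $(z_0,z_1)$ for a time $M$ with positive probability, and does not adopt there. Hence
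\begin{equation}\label{E:mass}
m_t\big((z_0,z_1)\big)\ge c_M\,N([t-M,t]).
\end{equation}
For a bounded cap it follows that $N([t,t+1])$ and the total mass of $m_t$ are bounded uniformly in $t$.

\subsection{Proof of Proposition \ref{P:uniq}}
We use the monotonicity argument of \citet{LL}. Let $(p,N)$ and $(p',N')$ be equilibria, with distributions $m$ and $m'$. At its own price, each maximizes total discounted profits net of entry and adoption costs. Adding the two resulting inequalities gives
\[
\int_0^\infty e^{-rt}(m_t-m_t')\big(\pi_1(\cdot,p_t)-\pi_1(\cdot,p_t')\big)\,dt\ge0 .
\]
For $p\ne p'$ and $z>0$, strict convexity yields
\[
e(z,p')(p'-p)<\pi_1(z,p)-\pi_1(z,p')<e(z,p)(p'-p).
\]
Both equilibria have the same emissions, and $m_t\ne0$ because some incumbents survive. So the integrand is negative wherever $p_t\ne p'_t$, and the prices agree almost everywhere.

Let $k(s,t)$ be the expected emissions at date $t$ of a firm entering at date $s\le t$. Under the additional hypothesis, a fixed neighbourhood of $\supp\xi$ lies in the continuation region at all dates, and interior estimates give $|\partial_sk(s,t)|\le C$. Moreover, $k(t,t)\ge c$. With $M(t)=(N-N')([0,t])$, market clearing and integration by parts give
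\[
k(t,t)M(t)=\int_0^t\partial_sk(s,t)M(s)\,ds\qquad\text{for almost every }t.
\]
Gronwall's lemma yields $M=0$. \qed

\subsection{Proof of Theorem \ref{T:cycle}}
\textit{Step 1. Welfare in terms of cohorts.} Fix any sequence $T_n\to\infty$ and a free ultrafilter. For bounded $\phi$, let $\av{\phi}$ and $\av{\phi,N}$ be the limits along this ultrafilter of $T_n^{-1}\int_0^{T_n}\phi\,dt$ and $T_n^{-1}\int_{[0,T_n]}\phi\,dN$. Put $\|\phi\|=\av{\phi^2}^{1/2}$. Boundary effects vanish in these means. Hence Fubini's theorem and Young's inequality hold for the convolutions used below, and the initial incumbents do not contribute.

Let $J_s=U_s-\lambda L_s$. Since $\av{L,N}=\av{E}=\av{S}=\overline E$, we have
\begin{equation}\label{E:id}
\WW-\WW^*\le\av{J,N}-\Gamma\|S-\overline E\|^2,
\end{equation}
with equality for asymptotically periodic policies. Moreover, $J_s=\Psi^j_s-\Psi^j_*$, where
\[
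j=\eta I-G+(p-\lambda)e,\qquad j_p=(\lambda-p)|e_p| .
\]

The stationary value $v=\Phi_r-I+u^*$ vanishes at zero. On $(0,b)$ it is positive and solves $(\LL-\eta)v=-\pi_1+rv$. Hence $c_e=\nu(\pi_1-rv)+A^*(\Phi_r(b)-I)$, which gives
\begin{equation}\label{E:wedge}
(\lambda-p^*)L^*=r\,\nu(v)+A^*\big(\Phi_0(b)-\Phi_r(b)\big).
\end{equation}
Thus $\lambda=p^*$ if $r=0$, and $\lambda>p^*$ if $r>0$. By Assumption \ref{A:prim}(iii), $cr\le\lambda-p^*\le Cr$.

Define the deadweight loss
\[
D(z,p)=\pi_1(z,p^*)-\pi_1(z,p)-(p-p^*)e(z,p)=\int_{p^*}^p(x-p^*)\,|e_p(z,x)|\,dx\ \ge0 .
\]
Let $w_0=u^*-I-r^{-1}(\lambda-p^*)e$ if $r>0$, and $w_0=0$ if $r=0$. Then $j=(H^*-ru^*)-D+rw_0$. Dynkin's formula for $\hat u$ gives the exact identity
\begin{equation}\label{E:J}
J_s=-\E\big[e^{-\eta\tau_s}\hat u(Z_{\tau_s})\big]-\Psi_s^D+r\big(\Psi^{w_0}_s-\Psi^{w_0}_*\big),
\end{equation}
and \eqref{E:kappa} shows that $\kappa^j=r\kappa^{w_0}$.

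If $r=0$, then $J_s\le0$. If the price converges, its limit is $p^*$, because entry never ceases. Then $J_s\to0$ by Theorem \ref{T:lin}. In both cases \eqref{E:id} proves (i).

\smallskip
\textit{Step 2. A cyclical equilibrium.} For small $\alpha,h>0$, let
\[
q_t=\bar q+q_t^0,\qquad q_t^0=\alpha h\big(\{t/h\}-\tfrac12\big),
\]
where braces denote the fractional part. Then $V_s$ is continuous and $h$-periodic. Its maximum is continuous in $\bar q$, is at least $c_e$ for $\bar q=-\alpha h$, and is at most $c_e$ for $\bar q=\alpha h$. Choose $\bar q$ in between so that $\max_sV_s=c_e$, and let $s_0\in[0,h)$ be a maximizer.

Let a mass $n=h\overline E/L_{s_0}$ enter at each date $s_0+ih$, $i\ge0$, and define the cap by $E_t=m_t(e(\cdot,p_t))$. This is an equilibrium. The cap has average $\overline E$, is bounded uniformly in small $\alpha$ and $h$, and approaches an $h$-periodic function exponentially fast. By Proposition \ref{P:uniq}, its equilibrium is unique.

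The primitive $Q$ of $q^0$ with mean zero equals $\frac\alpha2(t^2-ht+h^2/6)$ on $[0,h]$, and $\max Q=\alpha h^2/12$. For $\kappa=k^d$ or $\kappa=\kappa^w$, two integrations by parts give
\[
\int_0^\infty\kappa(t)\,q_{s+t}\,dt=\bar q\int_0^\infty\kappa-\kappa(0)Q(s)+O(\alpha h^3).
\]
Since $\eps_s\le C\alpha h$, \eqref{E:linV} shows that both $\bar qL^d$ and $e_0Q(s_0)$ equal $e_0\alpha h^2/12+O(\alpha h^2(\alpha+h))$. By \eqref{E:linw},
\begin{equation}\label{E:gain}
\Psi^w_{s_0}-\Psi^w_*=\frac{e_0\alpha h^2}{12}\big(\Delta^w+O(\alpha+h)\big),\qquad \Delta^w:=\frac1{L^d}\int_0^\infty\kappa^w-\frac{\kappa^w(0)}{e_0} .
\end{equation}
Comparing with \eqref{E:Delta}, we see that $\Delta^j=\Delta$.

\smallskip
\textit{Step 3. The damage.} Consider the periodic regime. By \eqref{E:between}, the emission profile of a cohort differs from $k$ by $O(\alpha h)$ in $L^1(0,\infty)$. Hence $E-k*N$ has $L^1$ norm $O(\alpha h^2)$ over a period, and $n/h=N^*+O(\alpha h)$.

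Write $N=(n/h)\,dt+d\Sigma$, where $\Sigma_t=n\big(\frac12-\{(t-s_0)/h\}\big)$. Integrating by parts twice gives $k*N=(n/h)L^*+e_0\Sigma+O(h^2)$. Therefore $E-\overline E-e_0\Sigma$ has $L^1$ norm $O(h^2(\alpha+h))$ over a period.

Now $S-\overline E$ has mean zero, and $\dot S=\delta(E-S)$. It follows that $S-\overline E=O(h^2)$. Using the equation again, $S-\overline E$ differs by $O(h^2(\alpha+h))$ from the primitive of $\delta e_0\Sigma$ with mean zero. Thus
\begin{equation}\label{E:dam}
\|S-\overline E\|^2=\frac{\delta^2B^2h^4}{720}\big(1+O(\alpha+h)\big).
\end{equation}
Taking $\alpha=h$, we obtain from \eqref{E:id}, \eqref{E:gain} and \eqref{E:dam} that
\[
\WW-\WW^*=\frac{B\Delta}{12}h^3+O(h^4).
\]
This proves (ii).

\smallskip
\textit{Step 4. Signs.} Hopf's lemma gives $(\phi^e)'(b)<0$. By \eqref{E:kappa},
\begin{equation}\label{E:Lprime}
-L'(p^*)=\nu(|e_p|)+|(\phi^e)'(b)|\int_0^\infty\chi\ >\ \nu(|e_p|).
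\end{equation}
If $e$ is of product form, then $|e_p|/e$ does not depend on $z$, and (iv) follows from $\nu(e)\ge L^d$.

For $z\le b$, the quantity
\[
I\big(1-\E_ze^{-x\tau^*}\big)-\E_z\int_0^{\tau^*}e^{-xt}G(Z_t)\,dt
\]
increases in $x$, because $G\ge0$. It equals $\phi^{\eta I-G}(z)$ for $x=\eta$, and $u^*(z)$ for $x=\beta$. Both functions vanish at $b$, where $u^*$ has zero derivative. Hence $(\phi^{\eta I-G})'(b)\ge0$. By \eqref{E:kappa},
\[
\kappa^j=(\phi^{\eta I-G})'(b)\,\chi-(\lambda-p^*)\kappa^e,
\]
and so
\begin{equation}\label{E:sign}
\Delta\ge-(\lambda-p^*)\Delta^e .
\end{equation}
Condition \eqref{E:C} says exactly that $\Delta^e<0$. For $r>0$ it therefore gives $\Delta>0$. By \eqref{E:gain} it also gives $L_{s_0}<L^*$, so the entry flow $\overline E/L_{s_0}$ exceeds $N^*$.

Finally, $A_s=1-\Psi^\eta_s$ for the constant function $\eta$. We have $\kappa^\eta=(\phi^\eta)'(b)\chi$, with $(\phi^\eta)'(b)<0$ by Hopf's lemma. Thus $\Delta^\eta<0$ and $A_{s_0}>A^*$. This proves (iii). \qed

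\section{Proof of Theorem \ref{T:opt}}\label{App:opt}

By \eqref{E:wedge}, Theorem \ref{T:lin} applies to $w_0$ with constants that are uniform in small $r$. Hence $\Delta=r\Delta^{w_0}=O(r)$. If \eqref{E:C} holds at $r=0$, then $\Delta^e\le-c$ for small $r$ by continuity, and \eqref{E:sign} gives $\Delta\ge cr$.

\subsection{The lower bound}
If $\Delta\le0$, use the stationary equilibrium. Otherwise, take the policy of Appendix \ref{App:cycle} with $\alpha=\alpha_r$ and $h=h_r$, both of which are $O(r)$. We evaluate the three terms of \eqref{E:J} at $s=s_0$.

By \eqref{E:gain}, the third term is $e_0\Delta\alpha h^2/12+O(r^5)$.

For the second, $D=\frac12|e_p|q^2+O(|q|^3)$ and $\bar q=O(\alpha h^2)$. By \eqref{E:between}, we may replace $\tau_{s_0}$ by $\tau^*$ at the cost $O(\alpha^3h^3)$. Averaging $(q^0)^2$ over periods gives $\Psi^D_{s_0}=\nu(|e_p|)\,\alpha^2h^2/24+o(r^4)$.

For the first, compare \eqref{E:rep} for $\tau=\tau_{s_0}$ and for $\tau^*$. This gives
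\[
0\le\E\big[e^{-\eta\tau}\hat u(Z_\tau)\big]\le\E\Big|\E\Big[\int_\theta^{\theta'}e^{-\eta t}\tilde f(s_0+t,Z_t)\,dt\,\Big|\,\mathcal F_\theta\Big]\Big| .
\]
Here $\tilde f=-e\,q^0+O(\alpha h(h+r))$, and by \eqref{E:between} the error contributes $O(r^5)$. In the main term we integrate by parts, applying It\^o's formula to $e^{-\eta t}e(Z_t)$. We use the primitive $Q(s_0+t)-Q(s_0+\theta)$, which is at most $C\alpha h\min(t-\theta,h)$ in absolute value. By \eqref{E:between}, the result is bounded by
\[
C\alpha h\;\E\Big[\min(\theta'-\theta,h)+h\int_\theta^{\theta'}e^{-\eta t}dt;\ \theta<\infty\Big]\le C\alpha^2h^2\sqrt h=o(r^4).
\]

Together with \eqref{E:id} and \eqref{E:dam}, these estimates give
\[
\WW-\WW^*=\frac{B\Delta\alpha h^2}{12}-\frac{\Lambda\alpha^2h^2}{24}-\frac{\Gamma\delta^2B^2h^4}{720}+o(r^4)=\GG_r+o(r^4).
\]

\subsection{The upper bound and the shape of optimal policies}
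Fix any policy, and define its cost by
\[
\CC=\av{\mathcal D}+\Gamma\|S-\overline E\|^2,\qquad \mathcal D_t=m_t\big(D(\cdot,p_t)\big).
\]
As $\CC\le C$, higher powers of $\CC$ are bounded by multiples of lower ones. By \eqref{E:id} and \eqref{E:J},
\begin{equation}\label{E:start}
\WW-\WW^*\le r\av{\Psi^{w_0}-\Psi^{w_0}_*,N}-\CC .
\end{equation}
We fix a small $\vartheta>0$ and allow the constants $C_\vartheta$ to depend on it.

\smallskip
\textit{Step 1. The cost controls the price.} We have $S_t\le C\int_{[0,t]}e^{-c(t-s)}N(ds)+o(1)$ as $t\to\infty$. So there are constants $M,c_0>0$ such that, for large $t$, the bound $N([t-M,t])\le c_0$ implies $S_t\le\overline E/2$. If this bound fails, \eqref{E:mass} gives $\mathcal D_t\ge cq_t^2$. In both cases $q_t^2\le C\big(\mathcal D_t+(S_t-\overline E)^2\big)$. As $q$ is bounded, \eqref{E:eps} and the local bound on $N$ yield
\begin{equation}\label{E:qC}
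\|q\|^2+\av{\eps^{5/2}}+\av{\eps^{5/2},N}\le C\CC,\qquad \av{\eps^2}+\av{\eps^2,N}\le C\CC^{4/5}.
\end{equation}

\smallskip
\textit{Step 2. The cost controls entry.} Let $\tilde m_t$ be the distribution that the entrants $N$ would generate under the rule $\tau^*$. Put $\zeta_t=|q_t|+\|m_t-\tilde m_t\|_{TV}$. By \eqref{E:between} and \eqref{E:eps}, at almost every age $x$ a unit cohort born at $s$ contributes to the total variation at most
\[
e^{-\eta x}\,\PP(\theta\le x<\theta')\le C\eps_s\,e^{-3\eta x/5}\,\E\big[1+(x-\theta)^{-1/2};\,\theta<x\big].
\]
Apply Jensen's inequality with exponent $5/3$ to the measure $e^{-3\eta(t-s)/5}N(ds)\otimes\PP$ on $\{s\le t\}$, whose mass is bounded. Then integrate in $t$. The singularity $(x-\theta)^{-5/6}$ is integrable, so
\begin{equation}\label{E:zeta}
\av{\zeta^{5/3}}\le C\av{|q|^{5/3}}+C\av{\eps^{5/3},N}\le C\CC^{2/3}.
\end{equation}

Extend $N$ and all kernels by zero to negative times. Let
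\[
g=(\delta e^{-\delta\,\cdot})*k,\qquad \tilde N=N-N^*dt,\qquad S^1=S-g*N .
\]
Then $|E-k*N|\le C\zeta$ and $\dot S^1=\delta(E-k*N-S^1)$. Hence
\begin{equation}\label{E:S1}
\av{|S^1|^{5/3}}+\av{|\dot S^1|^{5/3}}\le C\CC^{2/3}.
\end{equation}
Since $S^1$ is bounded and $g*\tilde N=S-\overline E-S^1$, it follows that $\|g*\tilde N\|\le C\CC^{1/3}$.

The distribution $(1+\partial_t)^2g$ is the sum of a point mass $\delta e_0$ at zero and an $L^1$ function. By \eqref{E:NR}, its Fourier transform has no zero when $r=0$. Wiener's lemma states that a nonzero point mass at zero plus an $L^1$ function, with nowhere vanishing Fourier transform, has a convolution inverse of the same form \citep[see][Chapter 2]{GLS}. The functions $k$ and $k'$ are continuous in $r$ in $L^1$, by pointwise convergence of $k$ and the bounds in Theorem \ref{T:lin}. So the inverse exists and is uniformly bounded for small $r$. Consequently, for integrable $\phi$,
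\begin{equation}\label{E:Wiener}
\|\phi*\tilde N\|\le C\,\big\|(1+\partial_t)^2\phi\big\|_{TV}\;\CC^{1/3}.
\end{equation}

Let $g_2$ be the second derivative of $g$ on $(0,\infty)$, and let $k_1(t)=\E[e^{-\eta t}|e_p(Z_t)|;\,t<\tau^*]$. Then $N^*\int g_2=-\delta B$ and $N^*\int k_1=\Lambda$. Both functions are Lipschitz on $(0,\infty)$ and decay exponentially. So each lies between two functions in $W^{2,1}(\mathbb R)$, of norm at most $C_\vartheta$, whose integrals differ by at most $\vartheta/(2N^*)$. Define
\[
\BB=\{\zeta>\vartheta\}\cup\{|g_2*\tilde N|>\vartheta\}\cup\{|k_1*\tilde N|>\vartheta\}.
\]
As $N\ge0$, \eqref{E:zeta}, \eqref{E:Wiener} and Chebyshev's inequality give $\av{\one_\BB}\le C_\vartheta\CC^{2/3}$. Outside $\BB$ we have
\begin{equation}\label{E:good}
\mathcal D_t\ge(1-C\vartheta)\frac\Lambda2q_t^2,\qquad |g_2*N+\delta B|\le\vartheta .
\end{equation}

\smallskip
\textit{Step 3. Use of free entry.} Let $Y_s=\int_0^\infty k^d(t)\,q_{s+t}\,dt$. By \eqref{E:linV} and free entry, $Y_s\ge-C\eps_s^2$ for all $s$, and $|Y_s|\le C\eps_s^2$ on $\supp N$.

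Put $\kappa=\kappa^j-\kappa^j(0)k^d/e_0$. Then $\int\kappa=L^d\Delta$. Since $\kappa(0)=0$ and $\kappa^j=r\kappa^{w_0}$, we have $\|(1+\partial_t)^2\kappa\|_{TV}\le Cr$. For $s\in\supp N$, Theorem \ref{T:lin} gives
\[
r\big(\Psi^{w_0}_s-\Psi^{w_0}_*\big)=\int_0^\infty\kappa(t)\,q_{s+t}\,dt+O(r\eps_s^2).
\]
The mean of the integral against $N$ is
\[
\av{q\,(\kappa*N)}=N^*\Delta\av{Y}+\av{q\,(\kappa*\tilde N)} .
\]
By \eqref{E:qC} and \eqref{E:Wiener}, the last term is $O(r\CC^{5/6})$. Thus \eqref{E:start} becomes
\begin{equation}\label{E:red}
\WW-\WW^*\le N^*\Delta\av{Y}-\CC+Cr\CC^{4/5}.
\end{equation}
If $\Delta\le0$, the lower bound on $Y$ gives $\WW-\WW^*\le Cr\CC^{4/5}-\CC\le Cr^5$, as required. From now on $\Delta>0$.

\smallskip
\textit{Step 4. The cost of a gap.} For $t$ in a gap $\II$, let $\ell(t)$ be the length of $\II$. If $\II$ is bounded, with midpoint $\bar t$, let $x(t)=t-\bar t$. Call $\II$ \emph{regular} if
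\[
\ell\le1,\qquad |\II\cap\BB|\le\vartheta\ell,\qquad \int_\II|\dot S^1|\le\vartheta\ell^2 .
\]
Let $\RR$ be the union of the regular gaps, $\RR'$ the union of the other gaps with $\ell\le1$, and $\RR''$ the union of the gaps with $\ell>1$.

For $t\in\RR''$, there is no entry on at least one of the intervals $(t-\frac12,t)$ and $(t,t+\frac12)$. Applying \eqref{E:Wiener} to two bump functions therefore bounds $\av{\one_{\RR''}}$. The gaps that violate the second condition are controlled by $\av{\one_\BB}/\vartheta$. On a gap of length $\ell\le1$ that violates the third, Jensen's inequality gives
\[
\ell^2\le\ell^{5/3}\le\vartheta^{-5/3}\,\ell^{-1}\int_\II|\dot S^1|^{5/3}.
\]
With \eqref{E:S1}, we obtain
\begin{equation}\label{E:badgaps}
\av{\one_{\RR''}}+\av{\ell^2\one_{\RR'}}\le C_\vartheta\CC^{2/3}.
\end{equation}

On a regular gap, take $\Omega=(x^2-\ell^2/4)^2/12$. Both $\Omega$ and $\Omega'$ vanish at the endpoints, and $\int_\II\Omega=\ell^5/360$ and $\int_\II(\Omega'')^2=\ell^5/180$. Since there is no entry on $\II$, we have $(g*N)''=g_2*N$ there, and this function is bounded. By \eqref{E:good},
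\[
\int_\II(S-\overline E)\,\Omega''=\int_\II(g_2*N)\,\Omega-\int_\II\dot S^1\,\Omega'=-\frac{\delta B\ell^5}{360}\big(1+O(\vartheta)\big).
\]
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{E:gapcost}
\int_\II(S-\overline E)^2\ge(1-C\vartheta)\,\frac{\delta^2B^2\ell^5}{720}.
\end{equation}
Together with \eqref{E:badgaps}, this shows that $\av{\ell^4\one_{\RR\cup\RR'}}\le C_\vartheta\CC^{2/3}$.

\smallskip
\textit{Step 5. The benefit of a gap.} The contribution of $\supp N$ to $\av{Y}$ is at most $C\CC^{4/5}$. That of $\RR''$ is at most $\|Y\|\av{\one_{\RR''}}^{1/2}\le C_\vartheta\CC^{5/6}$.

Differentiation gives $Y'=-e_0q+\rho$, where $\rho_s=-\int_0^\infty(k^d)'(t)\,q_{s+t}\,dt$. Differentiating again gives $\|\rho'\|\le C\|q\|$. Let $\II=(t_0,t_1)$ be a gap with $\ell\le1$ and $t_0\ge1$. Its endpoints lie in $\supp N$. Hence
\[
\int_\II Y=\frac\ell2\big(Y_{t_0}+Y_{t_1}\big)-\int_\II x\,Y'\le C\int_\II\eps_{t-1}^2\,dt+e_0\int_\II x\,q+\ell^2\int_\II|\rho'| .
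\]
By the Cauchy--Schwarz inequality and Steps 1, 2 and 4, each of the means
\[
\av{\ell^2|\rho'|\one_{\RR\cup\RR'}},\qquad \av{\ell|q|\one_{\RR'}},\qquad \av{|q|\one_\BB}
\]
is at most $C_\vartheta\CC^{5/6}$. Summing over the gaps, we get
\begin{equation}\label{E:Ybound}
\av{Y}\le e_0\av{x\,q\,\one_{\RR\setminus\BB}}+C_\vartheta\CC^{4/5}.
\end{equation}

\smallskip
\textit{Step 6. Completing the squares.} Young's inequality gives $C_\vartheta r\CC^{4/5}\le\vartheta\CC+C_\vartheta r^5$. We insert \eqref{E:Ybound} in \eqref{E:red}, and bound $(1-2\vartheta)\CC$ from below by \eqref{E:good} and \eqref{E:gapcost}. For some $\varsigma=1-C\vartheta$, this yields
\[
\WW-\WW^*\le\Big\langle\Big(B\Delta\,xq-\frac{\varsigma\Lambda}2q^2\Big)\one_{\RR\setminus\BB}\Big\rangle-\varsigma\,\frac{\Gamma\delta^2B^2}{720}\av{\ell^4\one_\RR}-\vartheta\CC+C_\vartheta r^5 .
\]
The average of $x^2$ over a gap is $\ell^2/12$. With $y=\ell^2/h_r^2$, the definitions \eqref{E:const} give
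\[
\frac{B^2\Delta^2\ell^2}{24\Lambda}=2\GG_r\,y,\qquad \frac{\Gamma\delta^2B^2\ell^4}{720}=\GG_r\,y^2 .
\]
Completing the square first in $q$ and then in $y$, we arrive at
\begin{equation}\label{E:final}
\begin{split}
\WW-\WW^*\le{}&\varsigma^{-3}\GG_r\av{\one_\RR}-\varsigma\,\GG_r\av{(y-\varsigma^{-2})^2\one_\RR}\\
&-\frac{\varsigma\Lambda}{2}\av{(q-\alpha_rx/\varsigma)^2\one_{\RR\setminus\BB}}-\vartheta\CC+C_\vartheta r^5 .
\end{split}
\end{equation}
In particular, $\WW-\WW^*\le\GG_r+C\vartheta r^4+C_\vartheta r^5$ for every policy. Letting $r\to0$ and then $\vartheta\to0$ proves (i).

In the setting of (ii), we have $\GG_r\ge cr^4$, $\alpha_rh_r\ge cr^2$ and $\WW-\WW^*\ge\GG_r-o(r^4)$. Then \eqref{E:final} gives $\CC\to0$, so that $\av{\one_\BB}\to0$. It also gives
\[
\av{1-\one_\RR}+\av{(y-\varsigma^{-2})^2\one_\RR}+\frac{\av{(q-\alpha_rx/\varsigma)^2\one_{\RR\setminus\BB}}}{(\alpha_rh_r)^2}\le C\vartheta+o(1).
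\]
Take $\vartheta$ small compared with $\vartheta_0$. By Chebyshev's inequality, the indicator of the dates that fail the conditions in (ii) has mean at most $C\vartheta(1+\vartheta_0^{-2})+o(1)$. This bound is uniform in the sequence $(T_n)$, so it also bounds the upper density of these dates. Letting $\vartheta\to0$ proves (ii). \qed

\section{Proofs for the Case Study}\label{App:case}

\subsection{Proof of Proposition \ref{P:base}}
With $x(z)=z/(a+p^*z)$, we have $e=c_1x^2$ and $|e_p|=2c_1x^3$. Moreover,
\[
\min(1,z'/z)\le x(z')/x(z)\le\max(1,z'/z).
\]
Let $M^+_\omega$ and $M^-_\omega$ be the maxima of $\mu t+\sigma W_t$ and of its negative, up to an independent exponential time of rate $\omega$. They are exponentially distributed, with parameters $(\sqrt{\mu^2+2\sigma^2\omega}\mp\mu)/\sigma^2$. These parameters exceed $1.195$ for $M^+_\eta$, $2.97$ for $M^-_\eta$, and $1.92$ for $M^+_\beta$, since $\beta\ge0.08$.

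As $5\le Z_0\le30\le b-2$, we get
\begin{align*}
\frac{L^d}{\xi(e)}&\le\frac1\beta\,\E\big[(1+M^+_\beta/5)^2\big]<15.4,\\
\frac{\nu(|e_p|)}{\xi(|e_p|)}&\ge\frac1\eta\,\E\big[(1-M^-_\eta/5)_+^3;\ M^+_\eta<2\big]\ge25\Big(1-\frac{0.6}{2.97}-e^{-2.39}\Big)>17.6 .
\end{align*}
Now \eqref{E:Lprime} gives \eqref{E:C}. \qed

\subsection{Proof of Proposition \ref{P:large}}
We let $a\downarrow0$ and take
\[
c_1=1,\quad \mu=0,\quad \sigma=a^2,\quad \beta I=1/a,\quad c_e=3/\beta,\quad \mathcal P=[1/4,1],
\]
with $\xi$ uniform on $[1,1+2a]$. In the variable $y=(z-1)/a$, entrants are uniform on $[0,2]$ and the volatility is $a$. We have
\[
H=\frac{z}{a+pz}-y\le\frac1p-y,\qquad \Phi_r-I=\frac y\beta,\qquad \Phi_0=\frac z{a\eta},\qquad e\le16 .
\]
Hence $V(p)\to\beta^{-1}\E[\max(1/p,y_0)]$ uniformly in $p$, and so $p^*\to1/3$. As $H(b(p),p)<0$, the threshold in the variable $y$ is at least $1/p-o(1)$. Thus Assumption \ref{A:stat} holds for small $a$, and $c\le L_s\le16/\eta$ for every price path. In this proof, constants do not depend on $a$.

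In the stationary equilibrium, $b-(1+2a)\ge a/2$ for small $a$, and
\[
A^*\le\exp\big(-\sqrt{2\eta}\,(b-1-2a)/a^2\big).
\]
So $A^*$ and $A^*\Phi_0(b)$ tend to zero. The adoption flow therefore vanishes, and $\WW^*$ stays bounded.

Choose $T$ with $e^{-\beta T}=1/10$. Let the price alternate between $1$ and $p_1$ on intervals of length $T$. For $p_1=1$ and small $a$, we have $\max_sV_s<c_e$. For $p_1=1/4$, entering at the start of a low-price phase is worth at least $3.6/\beta-o(1)>c_e$. So some $p_1$ gives $\max_sV_s=c_e$. Let a mass $2T\overline E/L_{s_0}$ enter once per period, at a maximizer $s_0$. This defines a policy whose cap is bounded uniformly in $a$ and whose entry flow is at least $\eta\overline E/16$.

Consider a polluting firm with $y\ge3/2$ at the start $s$ of a high-price phase. By the choice of $T$,
\[
\int_0^te^{-\beta x}\Big(\frac1{p_{s+x}}-y\Big)dx\le-c\min(t,1)\qquad\text{for all }t\in[0,\infty].
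\]
Its optimal time $\tau$ thus satisfies $0\le u\le-c\,\E_z[\tau\wedge1]+Ca$. So the firm adopts within one unit of time with probability $1-O(a)$, unless it dies first.

Every cohort meets the start of a high-price phase within time $2T$, and at that date $y\ge3/2$ with probability $1/4-o(1)$. Hence $A_s\ge\frac14e^{-\eta(2T+1)}-o(1)$ for all $s$. Each adoption takes place at some $z\ge1$, where $\Phi_0-I\ge r/(a\eta\beta)$. Therefore $U_s\ge c/a-c_e$. Damages are bounded, so $\WW\to\infty$. \qed

\end{document}
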